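# Partial Replica Placement on Trees via Extreme Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the partial cover version of the replica placement problem on trees has a constant factor approximation algorithm, a theorem of Arora, Chakaravarthy, Gupta, Mukherjee and Sabharwal. As in their work, all replicas have the same capacity, each request fits in one replica, and a replica may be placed at a client. The proof cuts the tree into pieces of LP cost at most one and then counts the positive coordinates of two extreme points. Its only outside ingredient is linear programming. It gives approximation ratio 10 with no additive term, and a change of objective functions lowers the ratio to 5.

**Keywords and phrases** Replica Placement, Partial Covering, Hard Capacities, LP Rounding

## 1 Introduction

Replica placement is a covering problem that combines hard capacities, unsplittable requests and distance limits. Arora et al. [3] showed that on trees it can be approximated within a constant factor, up to an additive constant, even when only a prescribed number of clients has to be served. This paper gives a simpler, self-contained proof of their theorem.

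**Replica Placement Problem.** We are given a rooted tree $G=(V,E)$ with non-negative edge lengths, a capacity $W>0$ and an integer $K$. The leaves form the set $A$ of *clients*, and $1\le K\le |A|$. Client $a$ has a *request* $0\le r(a)\le W$ and a distance limit $d_{\max}(a)\ge 0$. All numbers are rational and written in binary. Let $\mathtt{Att}(a)$ be the set of ancestors of $a$, including $a$ itself, within distance $d_{\max}(a)$ of $a$. This set is an initial segment of the path from $a$ to the root.

A *feasible solution* places replicas on a set of nodes, at most one per node. It serves at least $K$ clients, sending each served client $a$ wholly to one replica in $\mathtt{Att}(a)$, so that the requests sent to any replica sum to at most $W$. We seek the minimum number of replicas, denoted $\mathrm{OPT}$. The case $K=|A|$ is the *full cover* version.

**Prior Work.** The full cover version was studied by Benoit et al. [4, 5], who obtained ratio $1+\Delta$ when every node has at most $\Delta$ children. Arora et al. [3] removed the dependence on $\Delta$ and handled arbitrary $K$. They apply six transformations to an LP solution, one of which calls the rounding algorithm of Saha and Khuller [9] for capacitated vertex cover. The stated factors, which were not optimized, multiply to $35904$.

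A subsequent paper [2] treats certain directed acyclic graphs and improves the constant for trees, again through capacitated vertex cover. Aggarwal et al. [1] avoid that reduction. They obtain ratio $O(t)$ for the full cover problem on undirected graphs of treewidth $t$. Their algorithm preprocesses the capacities, forms clusters, rounds each cluster by choosing suitable nodes in it, and cancels cycles.

**Our Results and Discussion.** We prove the theorem of [3] for the problem as defined above, without the assumption made there that $W$ is polynomially bounded.

> **Main Result:** The partial cover version of the replica placement problem on trees, with distance limits, has a polynomial time 10-approximation algorithm.

A remark at the end of the paper improves 10 to 5.

**Relationship to Earlier Techniques and Proof Outline.** We use the LP of [3] and round it in three stages, each of which has a precedent.

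- The first stage cuts the tree bottom-up into clusters of small LP cost and opens the cut nodes together with a neighbor of each. This idea and the term *clustered solution* come from [1]. We need no preprocessing, since the entire load of a piece of cost at most one fits in one replica.
- The second stage rescales the assignments to each node in proportion to its opening, and takes an extreme point of the resulting LP. Cheung, Goemans and Wong [6] introduced this device for capacitated vertex cover, and Wong [10] developed it further.
- The third stage removes split requests by counting at an extreme point, in the manner of Lenstra, Shmoys and Tardos [7]. It replaces the cycle cancellation of [1, 3].

The simplification comes from the way the first two stages fit together. Rescaling can serve a client to an extent greater than one, and a constraint for every client would spoil the extreme point count. After clustering, one constraint per cluster prevents this. There may be many clusters, but each *tight* cluster constraint accounts for a full unit of cost, so few are tight. The requirement of serving $K$ clients is just one more constraint. We therefore need no threshold classification of nodes or clients, no reduction from partial to full cover, and no vertex cover algorithm.

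## 2 Overview of the Main Result

▶ **Theorem 1.** *There is a polynomial time algorithm that, given an instance of the partial cover replica placement problem on a tree as defined in Section 1, finds a feasible solution with at most $10\cdot\mathrm{OPT}$ replicas.*

**LP Formulation:** Consider numbers $x(a,u)\ge0$, for $a\in A$ and $u\in V$, that vanish unless $u\in\mathtt{Att}(a)$. Write
$$|x|=\sum_{a,u}x(a,u),\qquad \mathtt{load}_x(u)=\sum_a r(a)\,x(a,u).$$
We call $x$ an *assignment* if
$$\sum_u x(a,u)\le 1\qquad(\forall a\in A),\tag{1}$$
$$|x|\ge K,\tag{2}$$
$$\mathtt{load}_x(u)\le W\qquad(\forall u\in V).\tag{3}$$
An assignment *uses* node $u$ if $x(a,u)>0$ for some $a$. A $0/1$ assignment gives a feasible solution by placing replicas on the nodes it uses.

An *LP solution* $\langle x,y\rangle$ consists of an assignment $x$ and a vector $y\in[0,1]^V$ such that
$$x(a,u)\le y(u)\qquad(\forall a\in A,\ u\in V),\tag{4}$$
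$$\mathtt{load}_x(u)\le W\,y(u)\qquad(\forall u\in V).\tag{5}$$
For $S\subseteq V$, write $y(S)=\sum_{u\in S}y(u)$. The *cost* of the LP solution is $y(V)$, which is positive by (2) and (4). Every feasible solution yields an LP solution of the same cost.

**LP Rounding:** All transformations below run in polynomial time.

▶ **Lemma 2.** *An LP solution of cost $L$ can be rounded to a feasible solution with at most $10\lceil L\rceil$ replicas.*

An optimal LP solution has $\lceil L\rceil\le\mathrm{OPT}$, so Lemma 2 implies Theorem 1. The rounding has three stages.

**Stage 1: Clustered Solutions.** A *clustered solution* is an LP solution $\langle x,y\rangle$, together with a set $F\subseteq V$ of *hubs* and a partition of $V\setminus F$ into *clusters*, such that:

1. $y(C)\le1$ for every cluster $C$;
2. for every client $a$, the nodes $u\notin F$ with $x(a,u)>0$ all lie in one cluster.

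▶ **Lemma 3.** *An LP solution of cost $L$ can be turned into a clustered solution $\langle x',y'\rangle$ with $|F|\le 2\lceil L\rceil-2$ and $y'(V\setminus F)\le L$.*

**Stage 2: Assignments Using Few Nodes.** The next stage decides where to place replicas. Requests may still be split.

▶ **Lemma 4.** *From a clustered solution $\langle x,y\rangle$ with hub set $F$, we can compute an assignment that uses at most $2|F|+y(V\setminus F)+1$ nodes.*

**Stage 3: Integral Solutions.** The last stage decides which clients to serve, and sends each to a single replica.

▶ **Lemma 5.** *From an assignment that uses $N$ nodes, we can compute a feasible solution with at most $2N$ replicas.*

**Overall Algorithm:** Lemmas 3 and 4 produce an assignment that uses at most $2(2\lceil L\rceil-2)+L+1\le5\lceil L\rceil$ nodes. Lemma 5 then gives Lemma 2.

Stages 2 and 3 rely on the following standard fact.

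▶ **Fact 6.** *Let $Q\subseteq\mathbb R^n$ be a non-empty bounded polyhedron, given by $z\ge0$ and a list of further rational linear inequalities. An extreme point of $Q$ optimizing a given rational affine function can be found in polynomial time. The number of positive coordinates of an extreme point is at most the number of further inequalities that are tight at it.*

The first assertion is the polynomial time solvability of linear programming [8]. For the second, at least $n$ inequalities are tight at an extreme point. If $k$ of the further inequalities are tight, then at least $n-k$ coordinates are zero.

## 3 Clustered Solutions: Proof of Lemma 3

Let $\langle x,y\rangle$ have cost $L$. Visit the nodes of the tree, children before parents. On visiting $v$, let $D(v)$ consist of those descendants of $v$, including $v$, that have not yet been discarded. If $y(D(v))>1$, *mark* $v$ and discard $D(v)$. Let $M$ be the set of marked nodes. The discarded sets are disjoint and $L>0$, so $|M|<L$. Thus $|M|\le\lceil L\rceil-1$.

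Call the connected components of $G-M$ *regions*. Let $R$ be a region and $v$ its highest node. Every marked ancestor of a node of $R$ is a proper ancestor of $v$, and so is visited after $v$. Hence $R\subseteq D(v)$. Since $v$ was not marked,
$$y(R)\le1.\tag{6}$$

Let $F$ consist of the marked nodes and their parents, so that $|F|\le2\lceil L\rceil-2$. The clusters are the non-empty sets $R\setminus F$, where $R$ is a region. Set $y'=1$ on $F$ and $y'=y$ elsewhere. Then $y'(V\setminus F)\le L$, and property 1 follows from (6).

We obtain $x'$ from $x$ as follows. For each client $a$ and each $u\in\mathtt{Att}(a)\setminus F$, consider the path from $a$ to $u$, endpoints included. If it contains a hub, let $f$ be the highest one and move the whole amount $x(a,u)$ to $x(a,f)$. This is allowed because $f\in\mathtt{Att}(a)$.

If $x'(a,u)>0$ and $u\notin F$, then the path from $a$ to $u$ contains no hub, and therefore no marked node. So $u$ lies in the region of $a$, which proves property 2.

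It remains to check that $\langle x',y'\rangle$ is an LP solution. The total of each client is unchanged, so (1) and (2) hold. At nodes outside $F$ the entries can only decrease, so (3)–(5) hold there. At a hub, (4) follows from (1), and we only need to show that the load is at most $W$.

Consider a move from $u$ to $f$. The nodes above $f$ on the path to $u$ are not hubs, so they are unmarked. One of them is the parent of $f$, so $f$ is unmarked too. Therefore *every move stays within a region*. A marked hub consequently keeps its old load. An unmarked hub lies in a region $R$ whose total load is unchanged, and by (5) and (6) that total is at most $W\,y(R)\le W$. ◀

## 4 Assignments Using Few Nodes: Proof of Lemma 4

Let $\langle x,y\rangle$ be a clustered solution, and let $U=\{u\notin F: y(u)>0\}$. By (4), $x$ uses only nodes of $F\cup U$.

We replace the values of $y$ on $U$ by variables $z\in\mathbb R^U$ and let the assignment follow them. A node of $U$ scales all its assignments by the same factor. The hubs share whatever remains of each client in their original proportions.

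Formally, for a client $a$ and a hub $f$, put
$$q(a,f)=\frac{x(a,f)}{1-\sum_{u\in U}x(a,u)}.$$
If the denominator is zero, then $x(a,f)=0$ by (1), and we put $q(a,f)=0$. In all cases, (1) gives $q(a,f)\ge0$ and $\sum_{f\in F}q(a,f)\le1$. Define
$$x_z(a,u)=\frac{z(u)}{y(u)}\,x(a,u)\quad(u\in U),\qquad s_a(z)=\sum_{u\in U}x_z(a,u),$$
$$x_z(a,f)=q(a,f)\,\bigl(1-s_a(z)\bigr)\quad(f\in F),$$
and let $x_z$ be zero at all other nodes. Each entry of $x_z$ is an affine function of $z$, and it vanishes whenever the corresponding entry of $x$ does. For $z=y|_U$ we have $x_z=x$.

Let $Q$ be the set of all $z\ge0$ such that
$$z(C\cap U)\le1\qquad\text{for every cluster }C,\tag{7}$$
$$\mathtt{load}_{x_z}(f)\le W\qquad\text{for every hub }f,\tag{8}$$
$$|x_z|\ge K.\tag{9}$$
This polyhedron is bounded, and it contains $y|_U$ by property 1.

We claim that $x_z$ is an assignment for every $z\in Q$. Fix a client $a$. By (4), we have $0\le x_z(a,u)\le z(u)$ for $u\in U$. By property 2, the non-zero terms of $s_a(z)$ come from a single cluster, so (7) gives $s_a(z)\le1$. Hence all entries of $x_z$ are non-negative, and the total of $a$ is at most $s_a(z)+(1-s_a(z))=1$. This proves (1). For $u\in U$, (5) and (7) give
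$$\mathtt{load}_{x_z}(u)=\frac{z(u)}{y(u)}\,\mathtt{load}_x(u)\le W\,z(u)\le W.$$
Together with (8), this proves (3). Finally, (2) is (9), and the claim follows.

Let $z^*$ be an extreme point of $Q$ minimizing $z(U)$, so that $z^*(U)\le y(U)$. Since the clusters are disjoint, at most $z^*(U)$ of the inequalities (7) are tight. There are $|F|+1$ inequalities in (8) and (9). By Fact 6, $z^*$ has at most $y(U)+|F|+1$ positive coordinates. The assignment $x_{z^*}$ uses only these nodes and the hubs, which is at most $2|F|+y(V\setminus F)+1$ nodes in all. ◀

## 5 Integral Solutions: Proof of Lemma 5

Let $x$ be an assignment that uses a set $O$ of $N$ nodes. Take variables $\xi(a,u)\ge0$ for $u\in O\cap\mathtt{Att}(a)$, subject to (1) for all clients and (3) for the nodes of $O$. This bounded polyhedron contains $x$. An extreme point $\xi^*$ maximizing $|\xi|$ therefore has $|\xi^*|\ge K$ and is an assignment.

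Let $n_a$ be the number of positive entries of client $a$ in $\xi^*$. Let $t_a=1$ if (1) is tight for $a$, and $t_a=0$ otherwise. Then $n_a\ge t_a$, and Fact 6 gives
$$\sum_a(n_a-t_a)\le N.$$
If $n_a=t_a$, then $a$ is either unserved or sent wholly to one node. Call the other clients *unsettled*. There are at most $N$ of them.

Erase the entries of each unsettled client and send it wholly to its own leaf. No client's total decreases, and no internal node gains load. A leaf $a$ can serve only client $a$, so its load is at most $r(a)\le W$. We obtain a $0/1$ assignment that uses at most $2N$ nodes. ◀

This completes the proof of Theorem 1.

▶ **Remark (ratio 5).** The proof above counts every capacity constraint, although Fact 6 only requires counting the tight ones. An assignment $x$ has at most $\mathtt{vol}(x)=\sum_u\mathtt{load}_x(u)/W$ nodes of load exactly $W$. By (5), the initial LP solution has $\mathtt{vol}(x)\le L$, and Stage 1 does not change this quantity.

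In Stage 2, minimize $z(U)+2\,\mathtt{vol}(x_z)$ over $Q$ instead. The point $y|_U$ shows that the minimum is at most $3L$. With $\nu=\mathtt{vol}(x_{z^*})$, the assignment $x_{z^*}$ uses at most $|F|+z^*(U)+\nu+1$ nodes.

In Stage 3, add constraint (2) and minimize $\mathtt{vol}(\xi)$ instead. Then $\mathtt{vol}(\xi^*)\le\nu$, so at most $\nu+1$ clients are unsettled. The number of replicas is at most
$$|F|+\bigl(z^*(U)+2\nu\bigr)+2\le(2\lceil L\rceil-2)+3L+2\le5\lceil L\rceil,$$
which is at most $5\cdot\mathrm{OPT}$ when we start from an optimal LP solution.
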